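# Debt Smoothing when the Fiscal Multiplier Can Equal One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Brachetta–Ceci model, fiscal policy has no effect on the debt-to-GDP ratio in those states of the economy where the multiplier $\alpha$ equals one. We ask how well a government with a large fiscal margin $U$ can nevertheless hold the ratio at a target. The ratio starts at the target and deviations have a quadratic cost. The state of the economy is a nondegenerate one-dimensional diffusion, and $\alpha$ is bounded, measurable, and bounded away from one outside a compact set. We prove that the optimal cost vanishes as $U\to\infty$ if and only if there is no interval on which $\alpha=1$ almost everywhere, and we determine its order for every such multiplier. The order is $U^{-2}$ exactly when $|\alpha-1|^{-2}$ is locally integrable. If $\alpha$ is continuous and equals one at a single point, with nonzero slope, the cost is asymptotic to $U^{-3/2}$ times an expected discounted local time, with a constant that we characterize. Switching between the extreme policies at the target is asymptotically optimal in the integrable case. At a single crossing of this kind, it is asymptotically optimal if and only if the shocks to GDP and to the state of the economy are uncorrelated.

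***Keywords:*** Debt smoothing; state-dependent multiplier; bounded-velocity control; local time.

***JEL Classification codes:*** C61, E62, H63.

## 1. Introduction

A primary surplus lowers public debt, but it may also depress output. Its net effect on the debt-to-GDP ratio depends on which force is stronger, and this can change over the business cycle. Larger multipliers in recessions than in expansions are reported in [1], although the evidence is disputed [16].

In the stochastic control models of [7, 11, 12], interventions do not affect growth. Brachetta and Ceci [6] introduced this feedback. In the linear version of their model, a surplus $u$ per unit of debt lowers the growth rate by $\alpha(Z)u$, where the factor $Z$ is the state of the economy. Austerity reduces the debt ratio when $\alpha<1$ and raises it when $\alpha>1$. They treat debt smoothing explicitly when the factor is absent, and study numerically the role of the fiscal margin, that is, the bound on $u$. Their description of the optimal policy in the presence of the factor assumes $\alpha(z)\ne1$ for all $z$ [6, Proposition 6.4]. The later paper [10] solves a debt reduction problem with a constant multiplier on either side of one.

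A continuous multiplier which is above one in recessions and below one in expansions must pass through one. There the government loses control of the debt ratio, however large its margin. We ask what a large margin is worth in such an economy.

Let $v(U)$ be the minimal discounted quadratic deviation from the target, starting at the target, when $|u|\le U$. We assume that $Z$ is a nondegenerate scalar diffusion and that $\alpha$ is bounded, measurable, and bounded away from one outside a compact set. Our results are as follows.

1. The cost $v(U)$ tends to zero if and only if there is no interval on which $\alpha=1$ a.e. In that case, cut a sufficiently large fixed interval into $\lceil U\rceil$ pieces carrying equal integrals of $|\alpha-1|$. Then $v(U)$ is comparable to the sum of the cubes of their lengths (Theorem 4.1).
2. The limit of $U^2v(U)$ always exists in $(0,\infty]$ and is explicit. It is finite exactly when $|\alpha-1|^{-2}$ is locally integrable. Switching between the extreme policies at the target is then asymptotically optimal (Theorem 5.1).
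3. If $\alpha$ is continuous and equals one at a single point, with nonzero slope, then $U^{3/2}v(U)$ has a positive finite limit. This limit is proportional to the expected discounted local time of $Z$ at that point (Theorem 5.2).
4. In the setting of item 3, switching at the target is asymptotically optimal if and only if the two noises in the model are uncorrelated (Theorem 6.1).

The problem is a version of the bounded-velocity follower [3], with a random speed limit that can vanish. Tracking problems with random coefficients and small frictions have been studied by homogenization [18] and by occupation measures [8, 9]; see [2, 15] for recent developments. In [8, 9, 18], the leading term is obtained by freezing the coefficients and solving an ergodic problem. In particular, [8] assumes continuous and positive cost coefficients.

Item 2 is a formula of this kind for measurable and possibly vanishing coefficients, and its lower bound follows the method of [8]. At a crossing the frozen formula is infinite, because the factor and the tracking error move on the same scale. To our knowledge, items 1, 3 and 4 have no counterpart in this literature. Two further ideas are borrowed. Partitions into pieces of equal mass are classical in quantization and approximation theory [4, 5], and the comparison with a reflected process in Section 6 is in the spirit of [13].

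Sections 2 and 3 present the model and the problem. Section 4 determines the order of the value function and Section 5 its exact asymptotics. Section 6 concerns the fiscal policy, and Section 7 gives examples.

## 2. Model formulation

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, and let $W,W^Z$ be $\mathbb F$-Brownian motions with correlation $\rho\in[-1,1]$. As in [6, Example 2.1], the factor and the debt-to-GDP ratio follow

$$
\begin{aligned}
dZ_t&=b_Z(Z_t)\,dt+\sigma_Z(Z_t)\,dW^Z_t,\qquad Z_0=z_0,\\
dX^u_t&=X^u_t\big[\big(r(Z_t)-g_0(Z_t)+(\alpha(Z_t)-1)u_t\big)\,dt+\sigma\,dW_t\big].
\end{aligned}
$$

Here $r$ is the interest rate, $g_0$ the growth rate without intervention, and $\sigma>0$ the volatility of GDP. We put $\beta=|\alpha-1|$.

**Assumption 2.1.** Throughout the paper:

- $b_Z$ and $\sigma_Z$ are Lipschitz, and $\sigma_Z>0$;
- $r$, $g_0$ and $\alpha$ are bounded and Borel measurable;
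- there are $R_0>1$ and $\beta_0>0$ such that $\beta(z)\ge\beta_0$ for $|z|\ge R_0-1$.

Let $L^z$ be the semimartingale local time of $Z$ at $z$, and set

$$
G(z)=\sigma_Z(z)^{-2}\,\mathbb E\int_0^\infty e^{-\lambda t}\,dL^z_t,
$$

where $\lambda>0$ is the discount rate. This is the resolvent density of $Z$, which is continuous and strictly positive [14]. We use the Itô–Tanaka formula, the occupation times formula and Skorokhod's lemma as in [17, Chapter VI].

**Notation 2.1.** For a process $H$, write $\langle H\rangle=\mathbb E\int_0^\infty e^{-\lambda t}H_t\,dt$. Thus $\langle h(Z)\rangle=\int hG\,dz$. The letters $c,C$ denote positive constants which may depend on the model, but not on the margin or the policy. The symbol $\asymp$ denotes two-sided bounds with such constants.

## 3. Problem formulation

Fix a target $\bar x>0$ and let $X^u_0=\bar x$.

**Definition 3.1.** A policy is admissible for the margin $U\ge1$ if it is predictable and takes values in $[-U,U]$. The value of the debt smoothing problem is

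$$
v(U)=\inf_{|u|\le U}\ \mathbb E\int_0^\infty e^{-\lambda t}(X^u_t-\bar x)^2\,dt .
$$

In [6] the discount rate must exceed a constant that grows with the margin. Here $\lambda>0$ is fixed, and some policies may have infinite cost.

The cost is proportional to $\bar x^2$, so we take $\bar x=1$ in the proofs. With $Y=\log X^u$ and $b=r-g_0-\sigma^2/2$, the problem is to minimize $\langle F(Y)\rangle$, where $F(y)=(e^y-1)^2$ and

$$
dY_t=\big(b(Z_t)+U\beta(Z_t)\pi_t\big)\,dt+\sigma\,dW_t,\qquad Y_0=0,\quad|\pi_t|\le1. \tag{3.1}
$$

We may allow progressive $\pi$, since such a process agrees almost everywhere with a predictable one.

**Definition 3.2.** The *target rule* is $u_t=U\operatorname{sgn}(1-\alpha(Z_t))\operatorname{sgn}(X_t-\bar x)$, that is, $\pi=-\operatorname{sgn}Y$. We denote its state process by $Y^\circ$ and its cost by $v^\circ(U)$.

**Lemma 3.1.** *Let $h$ be continuous and $k\ge0$ integrable on $[0,T]$. There is a unique function of the form $y_t=h_t+\int_0^tk_s\pi_s\,ds$ with $|\pi|\le1$ and $\pi y=-|y|$ a.e. If $\tilde y$ corresponds to $(\tilde h,\tilde k)$, then*

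$$
\sup|y-\tilde y|\le2\sup|h-\tilde h|+2\int_0^T|k-\tilde k|\,ds .
$$

*Proof.* Absorbing $\int(\tilde k-k)\tilde\pi$ into $\tilde h$, we may suppose $k=\tilde k$. On an interval where $y>\tilde y$, the function $(y-\tilde y)-(h-\tilde h)$ is nonincreasing. This and the symmetric statement give the estimate, and hence uniqueness. For existence, take $\pi=-\tanh(ny)$ and pass to the limit, using the Arzelà–Ascoli theorem for $y$ and weak-* compactness for $\pi$. ∎

Applied path by path, the lemma defines $Y^\circ$ as an adapted process. It spends no time at zero, by the occupation times formula.

**Remark 3.1.** Suppose that $\Phi\ge0$ is a continuous semimartingale with $\Phi_0=0$, and that $d\Phi\le dA-dA'+dM$, where $A,A'$ are increasing and $M$ is a local martingale. Localization and monotone convergence give

$$
\mathbb E\int_0^ne^{-\lambda t}\,dA'_t\le\mathbb E\int_0^ne^{-\lambda t}\,dA_t\qquad(0<n\le\infty).
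$$

## 4. Properties of the value function

We use the functions

$$
\phi(y)=\sinh^2y,\qquad \psi(y)=|\sinh y|(\cosh y-1)=\phi(y)\tanh(|y|/2).
$$

Both are $C^2$, even, and increasing in $|y|$. They satisfy

$$
F\le4\phi,\qquad y^2\le\phi,\qquad|y|^3\le2\psi,\qquad|F(y)-y^2|\le C\psi(y). \tag{4.1}
$$

Considering $|y|\le h$ and $|y|>h$ separately, we also find

$$
\phi\le2h^2+3\psi/h\qquad(0<h\le1). \tag{4.2}
$$

Inside $\langle\cdot\rangle$, the functions $\phi,\psi$ are evaluated at $Y^\circ$, and $\beta$ at $Z$. For $f\in\{\phi,\psi\}$ set

$$
m_f(z)=\sigma_Z(z)^{-2}\,\mathbb E\int_0^\infty e^{-\lambda t}f(Y^\circ_t)\,dL^z_t,
$$

so that $\langle f\,h(Z)\rangle=\int h\,m_f\,dz$ for $h\geq0$.

The first estimate below controls the deviation where fiscal policy is effective. The second transfers this control to neighbouring states, and does not involve $\beta$.

**Lemma 4.1.** *We have*

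$$
U\langle\beta\psi\rangle\le C\langle\phi\rangle. \tag{4.3}
$$

*Moreover, let $I=[-R_0,R_0]$, and let $(f,p)$ be $(\phi,2)$ or $(\psi,3)$. There is $h_0>0$ such that, for $x<x'$ in $I$ with $h=x'-x\le h_0$,*

$$
\int_x^{x'}m_f\,dz\le Ch\big(m_f(x)+m_f(x')\big)+Ch^{p+1}. \tag{4.4}
$$

*Both estimates hold, with the same constants, if all time integrals are stopped at a deterministic time.*

*Proof.* The function $\Psi(y)=(\cosh y-1)^2$ satisfies $\Psi'=2\psi\operatorname{sgn}y$ and $\Psi''\le4\phi$. The drift of $\Psi(Y^\circ)$ is therefore at most $-2U\beta\psi+2(\|b\|_\infty+\sigma^2)\phi$. Remark 3.1 gives (4.3).

Next let $\chi(z)=((z-x)(x'-z))^+$, and apply the Itô–Tanaka formula to $f(Y^\circ)\chi(Z)$. The local time term is $\frac h2f(Y^\circ)(dL^x+dL^{x'})$. The drift vanishes for $Z\notin[x,x']$, and for $Z\in(x,x')$ it equals

$$
-\sigma_Z^2f+b_Z\chi'f+\rho\sigma\sigma_Z\chi'f'+\chi\big(bf'+\tfrac12\sigma^2f''-U\beta|f'|\big).
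$$

We have $|\chi'|\le h$ and $0\le\chi\le h^2$, while

$$
|f'|\le C(f+f^{1-1/p}),\qquad|f''|\le C(f+f^{1-2/p}).
$$

By Young's inequality, the drift is at most $-cf+Ch^p$ when $h$ is small. Since $\int_x^{x'}G\le Ch$, Remark 3.1 gives (4.4). ∎

**Lemma 4.2.** *There is $\eta_0>0$ with the following property. If $I'\subset I$ is an interval of length $\ell$ and $U\int_{I'}\beta\le\eta_0$, then every admissible policy satisfies $\langle F(Y)\mathbf 1_{I'}(Z)\rangle\ge c\ell^3$.*

*Proof.* Choose $\theta\in C_c^\infty(\mathbb R)$ equal to $y^2$ near zero, and a nonnegative, nonzero $\chi\in C_c^\infty(0,1)$. Put

$$
\Phi(y,z)=\ell^2\,\theta(y/\ell)\,\chi\big((z-\inf I')/\ell\big).
$$

Since $\Phi(0,z_0)=0$, Itô's formula gives $\langle\mathcal L\Phi-\lambda\Phi\rangle=0$, where $\mathcal L\Phi$ is the drift of $\Phi(Y,Z)$. We have $|\theta|+|\theta'|+|\theta''-2|\le C(|y|\wedge1)$ and $\ell\le|I|$. Hence

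$$
\mathcal L\Phi-\lambda\Phi\ge\sigma^2\chi\big((Z-\inf I')/\ell\big)-C\big[(|Y|/\ell)\wedge1+\ell U\beta(Z)\big]\mathbf 1_{I'}(Z).
$$

As $G$ is bounded above and away from zero on $I$, integration yields

$$
c\ell\le C\big\langle((|Y|/\ell)\wedge1)\mathbf 1_{I'}(Z)\big\rangle+C\eta_0\ell .
$$

For small $\eta_0$ the last term can be absorbed. The Cauchy–Schwarz inequality then gives $\langle(Y^2\wedge\ell^2)\mathbf 1_{I'}(Z)\rangle\ge c\ell^3$. Finally, $F(y)\ge c(y^2\wedge|I|^2)$. ∎

Let $N=\lceil U\rceil$ and $\bar\beta=\int_I\beta$. Cut $I$ into consecutive intervals $I_1,\dots,I_N$ with $\int_{I_j}\beta=\bar\beta/N$, and set

$$
\ell_j=|I_j|,\qquad\ell^*=\max_j\ell_j,\qquad\Sigma(U)=\sum_{j=1}^N\ell_j^3 .
$$

**Theorem 4.1.** *Let Assumption 2.1 hold.*

*(i) If $\alpha=1$ a.e. on a nonempty open interval, then $\inf_Uv(U)>0$.*

*(ii) Otherwise $v(U)\to0$, and for all large $U$,*

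$$
c\,\Sigma(U)\le v(U)\le v^\circ(U)\le C\,\Sigma(U).
$$

*In this case $\ell^*\to0$ and, for large $U$,*

$$
\langle\phi\rangle+U\langle\beta\psi\rangle+\langle\psi\rangle/\ell^*\le C\,\Sigma(U). \tag{4.5}
$$

*Proof.* Part (i) follows from Lemma 4.2. For the lower bound in (ii), split each $I_j$ into $\lceil\bar\beta/\eta_0\rceil$ intervals of equal length. Lemma 4.2 applies to at least one of them, and we sum over $j$.

In case (ii) the primitive of $\beta$ is strictly increasing on $I$. Its inverse is uniformly continuous, so $\ell^*\to0$ and $\Sigma(U)\le|I|(\ell^*)^2\to0$. Also $\ell^*\ge c/U$ and, by convexity, $\Sigma(U)\ge cU^{-2}$.

By (4.1), it remains to prove (4.5). We stop all time integrals at a deterministic time, which makes $\langle\phi\rangle$ finite. The bounds will not depend on that time.

Choose $x_j$ in the interior of $I_j$ so that $m_\psi(x_j)$ does not exceed the $\beta$-weighted average of $m_\psi$ over $I_j$. By (4.3),

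$$
\sum_jm_\psi(x_j)\le\frac N{\bar\beta}\langle\beta\psi\rangle\le C\langle\phi\rangle. \tag{4.6}
$$

Put $\bar\ell_j=\ell_{j-1}+\ell_j+\ell_{j+1}$, with $\ell_0=\ell_{N+1}=0$. Summing (4.4) over the intervals $[x_j,x_{j+1}]$ gives

$$
\int_{x_1}^{x_N}m_f\,dz\le C\sum_j\bar\ell_j\,m_f(x_j)+C\sum_j\ell_j^{p+1}. \tag{4.7}
$$

Fix $M\ge1$. For large $U$ we may use (4.2) with $h=M\bar\ell_j$, obtaining

$$
\bar\ell_j\,m_\phi(x_j)\le CM^2\bar\ell_j^{\,3}+3m_\psi(x_j)/M .
$$

Outside $[x_1,x_N]$ we have $\beta\ge\beta_0$ for large $U$. There (4.2) with $h=M/U$, followed by (4.3), bounds the integral of $m_\phi$ by $CM^2U^{-2}+C\langle\phi\rangle/M$. Together with (4.6) and (4.7), this gives

$$
\langle\phi\rangle\le CM^2\,\Sigma(U)+\frac CM\langle\phi\rangle,
$$

with $C$ independent of $M$. A large $M$ yields $\langle\phi\rangle\le C\Sigma(U)$, and (4.3) then bounds $U\langle\beta\psi\rangle$.

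Finally, (4.6) and (4.7) with $f=\psi$ give

$$
\langle\psi\rangle\le C\ell^*\Sigma(U)+\langle\beta\psi\rangle/\beta_0\le C\ell^*\Sigma(U).\qquad∎
$$

**Remark 4.1.** The number $\Sigma(U)/12$ is the integral over $I$ of the squared distance to the nearest endpoint of the partition. Thus the cost of smoothing has the order of the error made in quantizing the state of the economy with about $U$ points, placed with density proportional to $|\alpha-1|$.

**Corollary 4.1.** *Suppose that $\beta(z)\asymp|z-z_i|^{k_i}$ near finitely many points $z_1,\dots,z_n$, where $k_i>0$, and that $\beta$ is bounded away from zero outside every neighbourhood of these points. With $k=\max_ik_i$, as $U\to\infty$,*

$$
v(U)\asymp\begin{cases}U^{-2},&k<1/2,\\ U^{-2}\log U,&k=1/2,\\ U^{-3/(k+1)},&k>1/2.\end{cases}
$$

*Proof.* Near $z_i$, the $j$th interval counted from $z_i$ has length of order $U^{-1/(k_i+1)}j^{-k_i/(k_i+1)}$, and $j$ ranges up to order $U$. The remaining intervals have length of order $1/U$. Sum the cubes. ∎

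## 5. Asymptotic characterization of the value function

### 5.1. The integrable case

**Theorem 5.1.** *Under Assumption 2.1,*

$$
\lim_{U\to\infty}U^2v(U)=\lim_{U\to\infty}U^2v^\circ(U)=\frac{\bar x^2\sigma^4}{2}\int_{\mathbb R}\frac{G(z)}{(\alpha(z)-1)^2}\,dz\in(0,\infty].
$$

*The limit is finite if and only if $|\alpha-1|^{-2}$ is locally integrable.*

*Proof.* The last assertion follows from Assumption 2.1 and the properties of $G$.

*Lower bound.* Take a sequence $U\to\infty$ and policies for which $U^2\langle F(Y)\rangle$ is bounded. Let $\mu_U(dy,d\pi,dz)$ be the image of $e^{-\lambda t}dt\,d\mathbb P$ under $(UY,\pi,Z)$. Its $z$-marginal is $G\,dz$, and $U^2F(y/U)\ge c(y^2\wedge U^2)$. The sequence is therefore tight. Along a subsequence with weak limit $\mu$,

$$
\liminf U^2\langle F(Y)\rangle\ge\int y^2\,d\mu .
$$

For $\theta,\chi\in C_c^\infty(\mathbb R)$, Itô's formula for $U^{-2}\theta(UY)\chi(Z)$ gives

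$$
\int\chi(z)\big(\tfrac12\sigma^2\theta''(y)+\beta(z)\pi\theta'(y)\big)\,d\mu_U=O(1/U).
$$

Since the $z$-marginal is fixed, we can pass to the limit by approximating $\beta$ in $L^1(G\,dz)$ with bounded continuous functions.

Disintegrate $\mu$ with respect to $z$. Let $p$ be the conditional law of $y$, let $\bar\pi(y)$ be the conditional mean of $\pi$, and put $\gamma=2\beta(z)/\sigma^2$. For a.e. $z$ we obtain $p''=\gamma(\bar\pi p)'$ in distributions. Thus $p'-\gamma\bar\pi p$ is constant, and the constant is zero because $p$ is a finite measure.

It follows that $p$ is an absolutely continuous density with $|p'|\le\gamma p$. Hence $p(y)\le\gamma\int_y^\infty p$ for $y>0$, and likewise on the negative axis. Integrating against $1$ and $|y|$ gives

$$
1\le\gamma\int|y|p\,dy\le\frac{\gamma^2}2\int y^2p\,dy .
$$

So $\beta(z)>0$ and $\int y^2p\ge\sigma^4/(2\beta(z)^2)$ for a.e. $z$. This proves the lower bound, including the case of an infinite integral.

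*Upper bound.* Suppose that $\int G\beta^{-2}<\infty$. Hölder's inequality gives $\ell_j^3\le(\bar\beta/N)^2\int_{I_j}\beta^{-2}$, so $\Sigma(U)\le CU^{-2}$. The preceding argument therefore applies to the target rule. Every limit $\mu$ is carried by the closed set $\{\pi y=-|y|\}$. Thus $p(y)=\frac\gamma2e^{-\gamma|y|}$, whose second moment is $\sigma^4/(2\beta^2)$.

It remains to check uniform integrability. Let $A=\{|UY^\circ|>K\}$, so that $\langle\mathbf 1_A\rangle\le C/K^2$. From $\phi\le C(\psi^{2/3}+\psi)$, Hölder's inequality and (4.5), we get

$$
U^2\langle\phi\mathbf 1_A\rangle\le C\langle\beta^{-2}\mathbf 1_A\rangle^{1/3}+C\ell^* .
$$

The function $\beta(Z)^{-2}$ is integrable and does not depend on $U$. The right side thus tends to zero as $U\to\infty$ and then $K\to\infty$. ∎

### 5.2. A multiplier that crosses one

**Assumption 5.1.** The function $\alpha$ is continuous and equals one at exactly one point $z_*$. It is differentiable there, with $\alpha'(z_*)\ne0$.

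The limit in Theorem 5.1 is now infinite. The correct constant comes from a problem whose only parameter is $\rho$. Let $(w,B)$ be Brownian motions with correlation $\rho$, and under $\mathbb P_z$ let $\xi=z+B$. Consider

$$
dy_s=\pi_s|\xi_s|\,ds+dw_s,\qquad|\pi_s|\le1, \tag{5.1}
$$

where $\pi$ is progressive for the filtration of $(w,B)$. Define

$$
V_T(z)=\inf_{y_0\in\mathbb R,\ \pi}\ \mathbb E_z\int_0^Ty_s^2\,ds,\qquad\kappa_T(\rho)=\frac1T\int_{\mathbb R}V_T(z)\,dz .
$$

Enlarging the filtration while keeping $(w,B)$ Brownian does not lower $V_T$: condition on $(w,B)$ and use Jensen's inequality. For each pair $(y_0,\pi)$, the square root of the cost is $T^{3/2}$-Lipschitz in $z$. The same is then true of $V_T^{1/2}$.

**Theorem 5.2.** *Let Assumptions 2.1 and 5.1 hold. The limit $\kappa(\rho)=\lim_{T\to\infty}\kappa_T(\rho)$ exists in $(0,\infty)$, and*

$$
\lim_{U\to\infty}U^{3/2}v(U)=\kappa(\rho)\,\frac{\bar x^2\,\sigma^{7/2}\,G(z_*)}{\sigma_Z(z_*)^{1/2}\,|\alpha'(z_*)|^{3/2}} .
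$$

The proof needs some preparation, which is also used in Section 6.

**Units.** Replace $t$ by $\sigma^2t$, $Z$ by $\sigma(Z-z_*)/\sigma_Z(z_*)$, and $U$ by $U|\alpha'(z_*)|\sigma_Z(z_*)/\sigma^3$, rescaling $\beta$ so that (3.1) keeps its form. This multiplies costs by $\sigma^2$ and $G(z_*)$ by $\sigma\sigma_Z(z_*)$. We may therefore assume

$$
z_*=0,\qquad\sigma=\sigma_Z(0)=1,\qquad\beta(z)=|z|+o(|z|),\qquad c(|z|\wedge1)\le\beta(z)\le C|z|,
$$

and must prove $U^{3/2}v(U)\to\kappa(\rho)G(0)$.

**Rescaling.** Put $\varepsilon=U^{-1/2}$, $\beta_\varepsilon(z)=\beta(\varepsilon z)/\varepsilon$, $\mathcal G_t=\mathcal F_{\varepsilon^2t}$, and

$$
(y_t,\zeta_t,w_t,B_t)=\varepsilon^{-1}(Y,Z,W,W^Z)_{\varepsilon^2t}.
$$

Then

$$
\begin{aligned}
dy&=\big(\varepsilon b(\varepsilon\zeta)+a\big)\,dt+dw,\qquad a=\pi\beta_\varepsilon(\zeta),\\
d\zeta&=\varepsilon b_Z(\varepsilon\zeta)\,dt+\sigma_Z(\varepsilon\zeta)\,dB .
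\end{aligned}\tag{5.2}
$$

We write $y^\circ,a^\circ$ for the target rule. Define a measure on $\Omega\times[0,\infty)$, its $L^2$ norm, and a rescaled value by

$$
\nu(H)=\frac\varepsilon{G(0)}\,\mathbb E\int_0^\infty e^{-\lambda\varepsilon^2t}H_t\,dt,\qquad\|H\|^2=\nu(H^2),\qquad q(U)=\inf_\pi\|y\|^2 .
$$

Under $\nu$, the variable $\zeta$ has density $G(\varepsilon z)/G(0)$, which tends to one locally uniformly.

Since $\ell^*\le C\varepsilon$ and $\Sigma(U)\le C\varepsilon^3$, estimate (4.5) gives

$$
\nu(|y^\circ|^2)+\nu(|y^\circ|^3)+\nu\big(\beta_\varepsilon(\zeta)|y^\circ|^3\big)+\varepsilon^{-3}\nu\big(\psi(\varepsilon y^\circ)\big)\le C. \tag{5.3}
$$

For $R\geq1$ we also have $\nu(\beta_\varepsilon(\zeta)^{-2}\mathbf 1_{|\zeta|>R})\le C(R^{-1}+\varepsilon)$, by considering $|\zeta|\le1/\varepsilon$ and its complement. Hölder's inequality now shows that, for every measurable set $A$,

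$$
\|y^\circ\mathbf 1_A\|^2\le C\,\nu(A\cap\{|\zeta|\le R\})^{1/3}+C(R^{-1}+\varepsilon)^{1/3}. \tag{5.4}
$$

**Comparison with (5.1).** On a window $[t,t+T]$, put $\xi_s=\zeta_t+B_{t+s}-B_t$ and

$$
\Delta_t=\varepsilon\|b\|_\infty+\sup_{s\le T}\Big(|\zeta_{t+s}-\xi_s|+\big|\beta_\varepsilon(\zeta_{t+s})-|\xi_s|\big|\Big).
$$

The coefficients of $\zeta$ differ from those of $B$ by at most $C\varepsilon(1+|\zeta|)$. Moreover, $\beta_\varepsilon(z)\le C|z|$ and $\beta_\varepsilon(z)\to|z|$ locally uniformly. The usual moment estimates therefore give, for fixed $T$ and $R$,

$$
\mathbb E[\Delta_t^2\mid\mathcal G_t]\le o(1)\quad\text{on }\{|\zeta_t|\le R\}, \tag{5.5}
$$

with a deterministic bound independent of $t$. Solutions of (5.1) and (5.2) with the same initial value and the same $\pi$ differ by at most $T\Delta_t$ on the window. The two target rules with the same initial value differ by at most $2T\Delta_t$, by Lemma 3.1.

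**Blocks.** We divide time at $t_k=t_0+kT$, $k\geq0$, where $t_0$ is uniform on $[0,T)$, independent of everything else, and known at time zero. Expectations and $\nu$ include the average over $t_0$. This randomization cannot lower an infimum of costs.

Suppose that $H\ge0$ vanishes before $t_0$ and is prescribed block by block. Let $\bar H_t$ be the $\mathcal G_t$-conditional expectation of its time average over a block starting at $t$. The points $t_k$ have intensity $dt/T$, so Fubini's theorem gives

$$
e^{-\lambda\varepsilon^2T}\nu(\bar H)\le\nu(H)\le\nu(\bar H). \tag{5.6}
$$

Similarly, give the $k$th block the weight $\varepsilon e^{-\lambda\varepsilon^2t_k}/G(0)$. If an event has conditional probability $p_t$ in a block starting at $t$, the expected total weight of the blocks where it occurs is $\nu(p)/T$.

Finally, write $[x]_K$ for the projection of $x$ onto $[-K,K]$. If $f\ge0$ decreases on the negative axis and increases on the positive axis, then

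$$
f\big(y^\circ+[y-y^\circ]_K\big)\le f(y)+f(y^\circ)\mathbf 1_{|y^\circ|>K}. \tag{5.7}
$$

Indeed, the argument on the left always lies between $y$ and $y^\circ$, and it lies between $y$ and $0$ when $|y^\circ|\le K$.

**Lemma 5.1.** *As $U\to\infty$,*

$$
U^{3/2}v(U)/G(0)=q(U)+o(1),\qquad U^{3/2}v^\circ(U)/G(0)=\|y^\circ\|^2+o(1).
$$

*Proof.* The rescaled cost of a policy is $\nu(F_\varepsilon(y))$, where $F_\varepsilon(y)=\varepsilon^{-2}F(\varepsilon y)$. The second assertion follows from (4.1) and (5.3). In particular, both infima in the first assertion are bounded.

Take $K=\varepsilon^{-1/2}$. If $y$ is admissible, so is $y^\circ+[y-y^\circ]_K$, because its control is a.e. either $a$ or $a^\circ$. By (5.7) and (5.3), imposing $|y-y^\circ|\le K$ changes either infimum by at most $C(K^{-1}+\varepsilon)$.

Under this restriction, $\psi(\varepsilon y)\le C\varepsilon^3Ky^2$ when $|y|\le2K$. When $|y|>2K$, we have $|\varepsilon y|\le\min(2|\varepsilon y^\circ|,|\varepsilon y^\circ|+1)$, and so $\psi(\varepsilon y)\le C\psi(\varepsilon y^\circ)$. Consequently

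$$
\big|\nu(F_\varepsilon(y))-\|y\|^2\big|\le C\varepsilon K\|y\|^2+C\varepsilon,
$$

which proves the first assertion. ∎

The next lemma joins policies chosen on separate blocks, at the price of a slightly larger margin.

**Lemma 5.2.** *Let $D$ be adapted and right-continuous, with $|D|\le K$ and $D=0$ before $t_0$. Suppose that within each block $D$ is absolutely continuous and $|a^\circ+\dot D|\le\beta_\varepsilon(\zeta)$. Put*

$$
n(D)=\frac\varepsilon{G(0)}\,\mathbb E\sum_{k\ge0}e^{-\lambda\varepsilon^2t_k}\mathbf 1_{D_{t_k}\ne D_{t_k-}} .
$$

*For small $\varepsilon$ and all $\delta>0$,*

$$
(1+\delta)^{-3/4}\,q\big((1+\delta)U\big)^{1/2}\le\|y^\circ+D\|+CK\sqrt{(1+K/\delta)\,n(D)},
$$

*where $C$ does not depend on $D$, $K$, $\delta$ or $T$.*

*Proof.* Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $z^2$ on $[-1,1]$. For small $\varepsilon$, the drift of $\chi(\zeta)$ is uniformly bounded, and is at least $1/2$ when $|\zeta|\le1$. It is therefore at least $\frac12-C\beta_\varepsilon(\zeta)$ everywhere. By optional stopping, from any state the expected time for $\int\beta_\varepsilon(\zeta)\,dt$ to increase by $m$ is at most $C(1+m)$.

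We construct a continuous process $D'=[D+E]_K$, starting with $E=0$. At each jump time $t$ of $D$, set $E_t=D'_{t-}-D_t$. Between jumps, let $E$ move towards zero at speed $\delta\beta_\varepsilon(\zeta)$ and stay there on arrival. Then $|D'-D|\le|E|\le2K$, and the preceding paragraph gives

$$
\|D'-D\|^2\le CK^2(1+K/\delta)\,n(D).
$$

The process $D'$ is absolutely continuous, and a.e. its derivative is $0$ or $\dot D+\dot E$. Hence $|a^\circ+\dot D'|\le(1+\delta)\beta_\varepsilon(\zeta)$. Thus $y^\circ+D'$ is admissible for the margin $(1+\delta)U$, which implies

$$
\|y^\circ+D'\|^2\ge(1+\delta)^{-3/2}q\big((1+\delta)U\big).
$$

The triangle inequality completes the proof. ∎

*Proof of Theorem 5.2.*

*Lower bound.* Fix $T$ and $R$. By (5.5) and the conditional Minkowski inequality, uniformly over admissible policies,

$$
\mathbb E\Big[\int_t^{t+T}y_s^2\,ds\,\Big|\,\mathcal G_t\Big]\ge V_T(\zeta_t)-o(1)\quad\text{on }\{|\zeta_t|\le R\}.
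$$

By (5.6), $\liminf q(U)\ge T^{-1}\int_{-R}^RV_T$. Therefore

$$
\liminf_{U\to\infty}q(U)\ge\sup_T\kappa_T(\rho). \tag{5.8}
$$

*Upper bound.* Fix $K,\delta,R,T$, with $R_T:=T^{3/4}>R$. By the Lipschitz property, we can split $[-R_T,R_T]$ into finitely many intervals and assign to each a pair $(y_0,\pi)$ whose cost in (5.1) is at most $V_T(z)+1$ throughout that interval.

Call a block active if $|\zeta_{t_k}|\le R_T$, and let $A$ be the union of the active blocks. On such a block, take the pair assigned to $\zeta_{t_k}$, with $\pi$ evaluated on the Brownian increments after $t_k$. Let $\hat y$ be the resulting solution of (5.2), started from $y_0$ at time $t_k$. Set $D=[\hat y-y^\circ]_K$ on $A$ and $D=0$ elsewhere.

Lemma 5.2 applies to $D$. By (5.7) and (5.3),

$$
\|y^\circ+D\|^2\le\|\hat y\mathbf 1_A\|^2+\|y^\circ\mathbf 1_{A^c}\|^2+C/K .
$$

Each active block causes at most two jumps. Thus (5.5) and (5.6) give

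$$
\|\hat y\mathbf 1_A\|^2\le\kappa_T(\rho)+2R_T/T+o(1),\qquad n(D)\le4R_T/T+o(1).
$$

They also show that $\nu(A\cap\{|\zeta|\le R\})$ converges to

$$
\frac1T\int_0^T\!\!\int_{-R_T}^{R_T}\mathbb P_z(|\xi_s|\le R)\,dz\,ds=\frac1T\int_0^T\!\!\int_{-R}^{R}\mathbb P_z(|\xi_s|\le R_T)\,dz\,ds,
$$

where we used the symmetry of the heat kernel. Since $\nu(|\zeta|\le R)\to2R$, it follows that

$$
\limsup_{\varepsilon\to0}\nu(A^c\cap\{|\zeta|\le R\})\le2R\,\mathbb P(|B_T|>R_T-R). \tag{5.9}
$$

The right side vanishes as $T\to\infty$, and (5.4) then controls $\|y^\circ\mathbf 1_{A^c}\|$.

Insert these bounds into Lemma 5.2. Let successively $U\to\infty$, $T\to\infty$, $R\to\infty$, $K\to\infty$ and $\delta\to0$. The result is

$$
\limsup_{U\to\infty}q(U)\le\liminf_{T\to\infty}\kappa_T(\rho).
$$

With (5.8), this shows that both limits exist and agree. Lemma 5.1 gives the stated formula, and Corollary 4.1 with $k=1$ shows that the limit is positive and finite. ∎

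## 6. The asymptotically optimal fiscal policy

In the integrable case the target rule is asymptotically optimal for every $\rho$. At a crossing, correlation changes this conclusion. Shocks that push debt to one side of the target also strengthen fiscal policy, while the opposite shocks weaken it. The next lemma shows how to profit from the resulting bias.

Given a path $y$ and a speed $k\ge0$ on $[0,T]$, with $T>5$, define

$$
S_s=\Big(\int_{[1,2]\cap[0,s]}(1\wedge k_t)\mathbf 1_{y_t>0}\,dt-\int_{[T-3,T]\cap[0,s]}(1\wedge k_t)\mathbf 1_{y_t<0}\,dt\Big)^+ . \tag{6.1}
$$

Let $\Gamma$ be the second integral at $s=T$. Then $0\le S\le1$, and $S_T=0$ whenever $\Gamma\ge1$. The government can add $S$ to the path of the target rule by easing its intervention, first above the target and later below it.

**Lemma 6.1.** *Let $\rho>0$ and $T=5+23/\rho$. Let $y$ solve (5.1) with $\pi=-\operatorname{sgn}y$, and take $k=|\xi|$ in (6.1). For all sufficiently large $z$ and all $|y_0|\le1$,*

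$$
\mathbb E_z\int_0^Ty_sS_s\,ds\le-z^{-3},\qquad\mathbb P_z(\Gamma\le5/4)\le z^{-11}.
$$

*Proof.* For any continuous semimartingale $y$, put $Q=\int\operatorname{sgn}(y)\,dy$. Tanaka's formula and Skorokhod's lemma give

$$
|y_s|=\max\Big\{|y_0|+Q_s,\ \sup_{t\le s}(Q_s-Q_t)\Big\}. \tag{6.2}
$$

Here $Q_s=\tilde w_s-\int_0^s|\xi_t|\,dt$, where $\tilde w=\int\operatorname{sgn}(y)\,dw$ is a Brownian motion. In particular, $\sup|y|\le1+2\sup|\tilde w|$ on $[0,T]$.

Call a quantity negligible if it is $O(z^{-m})$ for every $m$, uniformly in $y_0$. Let $\tau=\inf\{s:|B_s|\ge\sqrt z\}$. Then $\mathbb P_z(\tau\le T)$ is negligible, and $\xi\ge z/2$ before $\tau$.

On $\{\tau>T\}$ and for $s\ge1$, the positive part of the first term in (6.2) has negligible moments. The second term is at most $\sup_{t\le s}(\tilde w_s-\tilde w_t-z(s-t)/2)$, which is stochastically dominated by an exponential variable of mean $1/z$. For large $z$, therefore,

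$$
\mathbb E_z|y_s|\le2/z,\qquad\mathbb E_zy_s^2\le3/z^2\qquad(1\le s\le T). \tag{6.3}
$$

Before $\tau$, the equation for $y$ gives

$$
z\int_t^s\operatorname{sgn}y=(w_s-w_t)-(y_s-y_t)-\int_t^sB\operatorname{sgn}y .
$$

Outside an event of negligible probability, the right side is bounded in absolute value by $(T+4)\sqrt z$. Then $S_2=\frac12+O(z^{-1/2})$ and $\Gamma=\frac32+O(z^{-1/2})$. This proves the second assertion.

For $\xi>0$ set $P(y,\xi)=y|y|/\xi+y/\xi^2$. For $y\ne0$,

$$
\tfrac12P_{yy}-\xi\operatorname{sgn}(y)P_y=-2y,\qquad P_{y\xi}\le-\frac2{\xi^3},\qquad\tfrac12P_{\xi\xi}=\frac{y|y|}{\xi^3}+\frac{3y}{\xi^4}.
$$

Since $y|y|$ has a Lipschitz derivative, Itô's formula applies to $P(y,\xi)S$ and gives

$$
2\,\mathbb E_z\int_0^{T\wedge\tau}yS\,ds=\mathbb E_z\int_0^{T\wedge\tau}\Big[\rho P_{y\xi}S+\tfrac12P_{\xi\xi}S+P\dot S\Big]ds-\mathbb E_z(PS)_{T\wedge\tau}.
$$

The variable $(PS)_{T\wedge\tau}$ is bounded in $L^2$ and vanishes outside an event of negligible probability, so its expectation is negligible. So is the error in replacing $T\wedge\tau$ by $T$ on the left.

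Since $S=S_2$ on $[2,T-3]$, the first term in brackets contributes at most $-(\rho(T-5)+o(1))z^{-3}$. By (6.3), the second contributes $O(z^{-5})$. The third contributes at most $(20+o(1))z^{-3}$, because $|\dot S|\le1$ and $\dot S$ is supported on two fixed intervals of total length four. As $\rho(T-5)=23$, the first assertion follows. ∎

**Theorem 6.1.** *Let Assumptions 2.1 and 5.1 hold.*

*(i) If $\rho=0$, then $v^\circ(U)/v(U)\to1$. With $w$ and $B$ independent Brownian motions,*

$$
\kappa(0)=\int_{\mathbb R}\mathbb E\Big[\Big(\sup_{s\ge0}\Big\{w_s-\int_0^s|z+B_t|\,dt\Big\}\Big)^2\Big]dz . \tag{6.4}
$$

*(ii) If $\rho\ne0$, then $1<\liminf v^\circ(U)/v(U)\le\limsup v^\circ(U)/v(U)<\infty$.*

*Proof.* By Lemma 5.1 and Theorem 5.2, it suffices to compare $\|y^\circ\|^2$ with $\kappa(\rho)$.

(i) Denote the right side of (6.4) by $\bar\kappa$. For any control in (5.1), the process $\tilde w=\int\operatorname{sgn}(y)\,dw$ is a Brownian motion independent of $B$, by Lévy's theorem. Formula (6.2) gives

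$$
|y_s|\ge M_s:=\sup_{t\le s}\Big(\tilde w_s-\tilde w_t-\int_t^s|\xi|\Big),
$$

and the law of $M$ does not depend on the control. Brownian motion is reversible with respect to Lebesgue measure. Reversing time on $[0,s]$ therefore shows that $\int\mathbb E_zM_s^2\,dz$ equals the expression in (6.4) with the supremum restricted to $[0,s]$. This increases to $\bar\kappa$, so $\kappa(0)\ge\bar\kappa$.

Conversely, let $A$ be the union of the blocks with $|\zeta_{t_k}|\le R_T=T^{3/4}$. On each block, form $\xi$ as in (5.5), and form $\tilde w$ and $M$ using $y^\circ$. Let $A'\subset A$ consist of the times $t_k+s$ for which

$$
|y^\circ_{t_k}|\le K\qquad\text{and}\qquad K+\tilde w_s<\int_0^s|\xi| .
$$

On $A'$, formula (6.2) gives $|y^\circ_{t_k+s}|\le M_s+T\Delta_{t_k}$. By (5.5) and (5.6), $\limsup\|y^\circ\mathbf 1_{A'}\|^2\le\bar\kappa$.

The blocks with $|y^\circ_{t_k}|>K$ have $\nu$-measure at most $C/K^2$, by (5.3) and (5.6). Using time reversal for the second condition, we obtain

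$$
\limsup_{\varepsilon\to0}\nu\big((A\setminus A')\cap\{|\zeta|\le R\}\big)\le\frac C{K^2}+\frac1T\int_0^T\!\!\int_{-R}^R\mathbb P_z\Big(K+w_s\ge\int_0^s|\xi|\Big)dz\,ds .
$$

By Brownian scaling, the probability on the right tends to zero as $s\to\infty$. Combine this bound with (5.9) and (5.4), and let $T$, $K$ and $R$ tend to infinity in that order. We get $\limsup\|y^\circ\|^2\le\bar\kappa$. Since $\|y^\circ\|^2\ge q(U)\to\kappa(0)\ge\bar\kappa$, both claims follow.

(ii) The upper bound is contained in Theorem 4.1. Replacing $(Z,W^Z)$ by $(-Z,-W^Z)$ if necessary, assume $\rho>0$. Take $T$ from Lemma 6.1, and fix a large $R$.

Now call a block active if $R\le\zeta_{t_k}\le2R$ and $|y^\circ_{t_k}|\le1$. On active blocks, define $S^\varepsilon$ and $\Gamma^\varepsilon$ by (6.1), using the path $y^\circ$ and the speed $\beta_\varepsilon(\zeta)$. Set $S^\varepsilon=0$ elsewhere. For $0<\eta\le1$, Lemma 5.2 applies to $D=\eta S^\varepsilon$ with $K=\eta$. Indeed, $\dot D$ has the sign opposite to $a^\circ$ and $|\dot D|\le\beta_\varepsilon(\zeta)$. A jump can occur only at the end of an active block with $\Gamma^\varepsilon<1$.

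On an active block, let $y$ be the target rule for (5.1) with the same initial point, and let $S,\Gamma$ be its functionals. Writing $\Delta=\Delta_{t_k}$, we have $|y^\circ-y|\le2T\Delta$. Hence $\sup|S^\varepsilon-S|$ and $|\Gamma^\varepsilon-\Gamma|$ are both bounded by

$$
T\Delta+\int_0^T\mathbf 1_{|y_s|\le2T\Delta}\,ds .
$$

The occupation times and Tanaka formulas give $\mathbb E_z\int_0^T\mathbf 1_{|y_s|\le h}\,ds\le C_{R,T}\,h$ for these initial points. By (5.5), the displayed bound therefore tends to zero in conditional probability, uniformly over active blocks. The two estimates of Lemma 6.1 thus hold for $y^\circ$, $S^\varepsilon$ and the event $\{\Gamma^\varepsilon<1\}$, up to errors $o(1)$.

By (5.3), the set $\{R\le\zeta\le2R,\ |y^\circ|\le1\}$ has $\nu$-measure between $R/2$ and $2R$ when $R$ is large and $\varepsilon$ is small. We sum over blocks, applying (5.6) to positive and negative parts. For small $\varepsilon$ this gives

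$$
\nu(y^\circ S^\varepsilon)\le-cR^{-2},\qquad\|S^\varepsilon\|^2\le2R,\qquad n(D)\le R^{-9},
$$

with $c>0$ independent of $R$.

Suppose that $\|y^\circ\|^2\to\kappa:=\kappa(\rho)$ along some sequence $U\to\infty$. Lemma 5.2 with $\delta=\eta R^{-3}$ gives, in the limit,

$$
(1+\eta R^{-3})^{-3/4}\sqrt\kappa\le\big(\kappa-2c\eta R^{-2}+2R\eta^2\big)^{1/2}+C\eta R^{-3}.
$$

The two sides agree at $\eta=0$. Comparing their derivatives there yields

$$
cR^{-2}/\sqrt\kappa\le\big(C+\tfrac34\sqrt\kappa\big)R^{-3},
$$

which is false for large $R$. Hence $\liminf\|y^\circ\|^2>\kappa(\rho)$. ∎

## 7. Explicit formulas in some special cases

**Example 7.1.** For a constant multiplier $\alpha\ne1$, Theorem 5.1 gives

$$
v(U)\sim\frac{\bar x^2\sigma^4}{2\lambda(1-\alpha)^2\,U^2}.
$$

**Example 7.2.** Let $Z=z_0+\sigma_ZW^Z$ with $\sigma_Z$ constant, and let Assumption 5.1 hold. Inserting the Brownian resolvent density in Theorem 5.2 gives

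$$
v(U)\sim\frac{\kappa(\rho)\,\bar x^2\sigma^{7/2}}{\sqrt{2\lambda}\,\big(\sigma_Z|\alpha'(z_*)|\,U\big)^{3/2}}\ \exp\Big(-\frac{\sqrt{2\lambda}\,|z_0-z_*|}{\sigma_Z}\Big).
$$

Neither the interest rate nor the baseline growth rate enters the leading term. The multiplier enters only through the position and slope of its crossing.

**Example 7.3.** Let $E$ be a nonempty compact nowhere dense set, and put $\alpha(z)=1-\frac12\min\{1,\operatorname{dist}(z,E)\}$. We can choose $E$ so that $\lambda\int_EG$ is arbitrarily close to one. Fiscal policy is then powerless for all but an arbitrarily small fraction of expected discounted time. Nevertheless $v(U)\to0$, by Theorem 4.1.

## Conclusions

Under Assumption 2.1, and starting at the target, the order of the cost of debt smoothing is determined by the quantiles of the measure $|\alpha(z)-1|\,dz$. A single crossing of one with nonzero slope changes this order from $U^{-2}$ to $U^{-3/2}$. The leading cost then depends only on the economy at the crossing and on the local time spent there. Such a crossing also changes the policy: when the shocks are correlated, switching at the target costs a fixed proportion more than the optimum for all large margins.

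We have not found a closed form for $\kappa(\rho)$, nor described the optimal switching curve for $\rho\ne0$. The proofs also rely on the factor being one-dimensional.
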